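# On the Order of Diversity in Adversarial Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial ensembles are usually designed with diversity measures that compare a few base learners at a time. This work determines how much such measures can reveal about robustness. For bounded Lipschitz learners in dimension $d$, complete statistics of all groups of $k$ learners determine the adversarial ensemble loss up to $\Theta(\min\{1,\sqrt{d/k}\})$. The upper bound comes from an exact diversity decomposition that needs no Taylor approximation. Our main result is the matching lower bound, which shows that no definition of diversity based on groups of $k$ learners improves on this decomposition by more than a constant factor. It holds for polynomial-size ReLU networks, every $l_p$ norm, both squared and cross-entropy losses, and all $k\le\exp(d^{c/\ln\ln d})$, once the ensemble is a constant factor larger than $k$. In particular, recognizing a robust margin $\sigma$ takes groups of $\Theta(d/\sigma^2)$ learners, whereas pairs determine the clean squared loss exactly. Our construction also gives the optimal exponent for single-vector embeddings of maximum inner product similarity.

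## 1. Introduction

The squared loss of an ensemble equals the average loss of its members minus their ambiguity (Krogh & Vedelsby, 1994), and ambiguity is an average over *pairs* of learners. Adversarial ensemble methods have largely kept this pairwise form, for instance by penalizing aligned gradients and transferable attacks (Kariyappa & Qureshi, 2019; Yang et al., 2021).

Guo et al. (2025) asked how adversarial diversity should be defined, and how it relates to performance. They proved that exact computation is NP-hard, and decomposed the adversarial loss for linearized learners. They also gave two ensembles with equal gradient cosines and equal average individual losses but different ensemble losses. They left the analysis beyond linearization open.

Their example rules out one statistic. A better pairwise statistic, or one based on triples, might still succeed. We consider all such possibilities at once, with no limit on computation. Say that a diversity measure has *order $k$* if it depends only on the statistics of groups of at most $k$ learners. Our contributions are as follows:

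- We decompose the adversarial ensemble loss exactly into the average individual loss and nonnegative diversities of orders $2,3,\dots$. Truncation at order $k$ has error $O(\sqrt{d/k})$.
- We prove that this rate is optimal. Two ensembles can agree on every measure of order $k$ while their adversarial losses differ by $\Omega(\min\{1,\sqrt{d/k}\})$. This is our main theorem.
- We show that linearization understates the difficulty. Under $l_\infty$ perturbations, order $O(\sqrt d)$ gives any fixed accuracy for linear learners, but quadratic learners already need order $\Omega(d)$.
- We improve the exponent $\eta^{-2+2\delta}$ in the embedding lower bound of Jayaram et al. (2026) to the optimal $\eta^{-2}$ for large point sets, where $\eta$ is the approximation error.

Section 2 fixes notation, Section 3 states the results on diversity, Section 4 presents the underlying construction, and Section 5 concludes. The appendices contain all proofs.

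## 2. Preliminary

Fix $p\in[1,\infty]$ and $\epsilon>0$, and let $B_p$ be the unit $l_p$ ball of $\mathbb R^d$. The *profile* of a learner $f:\mathbb R^d\to\mathbb R$ at $x$ is the function
$$f_x(v)=f(x+\epsilon v),\qquad v\in B_p .$$
For a distribution $\mathcal D$ over examples, the adversarial loss is
$$\mathcal L^{\rm adv}(f)=\mathbb E_{(x,y)\sim\mathcal D}\Big[\max_{v\in B_p}\ell(f_x(v),y)\Big].$$
We consider the squared loss $\ell(t,y)=(t-y)^2$ with $y\in[-1,1]$, and the cross-entropy loss $\ell(t,y)=\ln(1+e^t)-yt$ with $y\in\{0,1\}$. In classification, the *robust margin* is $\min_v(2y-1)f_x(v)$. The *robust accuracy* is the probability that this margin is positive.

For an ensemble $F=(f_1,\dots,f_m)$, write $\bar f_S$ for the average of the learners in $S\subseteq[m]$, and put $\bar f=\bar f_{[m]}$. We call $F$ *regular* if the profiles of its learners at all examples take values in $[-1,1]$ and are 1-Lipschitz in the $l_p$ norm.

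**Definition 2.1.** A diversity measure has *order $k$* if it is a function of the laws, under $\mathcal D$, of
$$\big(y,\ (f_{j,x})_{j\in S}\big),\qquad S\subseteq[m],\ |S|\le k .$$
Two ensembles are *$k$-equivalent* on $\mathcal D$ if all these laws coincide.

Individual adversarial losses have order one. Expected disagreement, expected gradient cosine, and the loss of one learner on the adversarial examples of another have order two. So does any function of these quantities.

We study
$$\Gamma(m,d,k)=\sup\big|\mathcal L^{\rm adv}(\bar f^{\,0})-\mathcal L^{\rm adv}(\bar f^{\,1})\big|,$$
where the supremum is over all $\mathcal D$ and all regular $k$-equivalent ensembles $F^0,F^1$ of size $m$. Any formula "ensemble loss = average loss − diversity" with a diversity of order $k$ has worst-case error at least $\Gamma/2$.

The letters $c,C$ denote positive absolute constants, independent also of $p$ and $\epsilon$. We write $t_+=\max\{t,0\}$, and $\log$ has base two. We identify subsets with binary strings. Two random strings are *$k$-indistinguishable* if their marginals on every $k$ coordinates agree (Bogdanov et al., 2016). Equivalently, they give equal expectations to all polynomials of degree at most $k$.

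## 3. Theoretical Analysis on the Order of Diversity

### 3.1. Main obstacle for low-order diversity

We begin with an elementary obstruction, which applies already to three learners.

**Theorem 3.1.** *Let $1\le k<m$ and $d\ge Ck\ln m$. There are a distribution and two regular $k$-equivalent ensembles of $m$ ReLU networks, one with robust accuracy 1 and the other with robust accuracy 0. Every base learner has clean accuracy 1 and robust accuracy 0.*

The proof, in Appendix A, hides a common adversarial example using Shamir's (1979) secret sharing. Once $k$ exceeds $d$, the ball has too few separated points for this construction. We next determine how much can be hidden in general.

### 3.2. Optimal diversity decomposition w.r.t. squared and cross-entropy losses

Define
$$\mathcal L_r=\binom mr^{-1}\sum_{|S|=r}\mathcal L^{\rm adv}(\bar f_S),\qquad D_r=\mathcal L_{r-1}-\mathcal L_r .$$
Then $D_r$ has order $r$. The term $D_2$ is the two-network diversity of Guo et al. (2025, Theorem 3.1), averaged over pairs and examples.

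**Theorem 3.2.** *For either loss and every regular ensemble, each $D_r$ is nonnegative, and*
$$\mathcal L^{\rm adv}(\bar f)=\underbrace{\mathcal L_1}_{\text{average individual loss}}-\underbrace{\sum_{r=2}^kD_r}_{\text{diversity of order }k}-\underbrace{\sum_{r=k+1}^mD_r}_{\text{remainder}}$$
*for every $k\in[m]$. The remainder lies in $[0,C\sqrt{d/k}]$.*

The proof in Appendix B.1 uses standard tools. The monotonicity is familiar from stochastic programming (Mak et al., 1999).

One might expect extrapolation to remove most of the remainder. Indeed, for the clean squared loss, the variance formula for sampling without replacement gives $D_r=2D_2/(r(r-1))$, so the whole series follows from its first term. Our main theorem shows that, under attack, neither extrapolation nor any other use of order-$k$ information gains more than a constant factor.

**Theorem 3.3.** *Let $d\ge C$, $1\le k\le\exp(d^{c/\ln\ln d})$ and $m\ge Ck$, and put $\sigma_*=c\min\{1,\sqrt{d/k}\}$. For either loss, there are a finitely supported distribution and regular $k$-equivalent ensembles $F^0,F^1$ of ReLU networks of size $\mathrm{poly}(m,d)$ with*
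$$\mathcal L^{\rm adv}(\bar f^{\,1})-\mathcal L^{\rm adv}(\bar f^{\,0})\ge\sigma_* .$$
*In classification, $\bar f^{\,0}$ has robust margin at least $\sigma_*$ with probability at least $0.99$, while $\bar f^{\,1}$ has robust margin at most $-\sigma_*$ with probability at least $0.99$. Consequently,*
$$\Gamma(m,d,k)=\Theta\big(\min\{1,\sqrt{d/k}\}\big).$$

The proof, in Appendix B.2, converts the construction of Section 4 into networks.

The theorem also identifies the order needed to recognize a margin. Suppose that a regular ensemble has robust margin at least $\sigma$ with probability $1-\beta$. Appendix B.1 shows that every regular $k$-equivalent ensemble has robust error at most $\beta+C\sqrt{d/k}/\sigma$. Order $O(d/\sigma^2)$ therefore suffices for any fixed additional error. Within its range, Theorem 3.3 shows that order $\Omega(d/\sigma^2)$ is necessary.

**Relation to previous diversity analyses.** Guo et al. (2025, Example 1) show that the average gradient cosine is insufficient. Chen (2026, Proposition 3) observes that pairwise error laws do not determine the probability that all models fail together. Theorem 3.3 covers every measure of order $k$ and determines the resulting uncertainty up to a constant factor. In both of its ensembles, all learners equal the same constant near every clean example. They therefore also agree on all statistics of clean outputs, gradients and Hessians, including the prediction, gradient and cross diversities of Guo et al.

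### 3.3. Linear versus quadratic approximation

Let $\Gamma_{\rm lin}$ and $\Gamma_{\rm quad}$ denote $\Gamma$ with profiles restricted to polynomials of degree at most one and two, respectively.

**Theorem 3.4.** *For $p=\infty$ and the squared loss,*
$$\Gamma_{\rm lin}(m,d,k)\le C\sqrt d/k,$$
*whereas $\Gamma_{\rm quad}(m,d,k)\ge c$ whenever $k\le cd$ and $m\ge Ck$.*

For $\sqrt d\ll k\ll d$, linearization thus predicts that order $k$ nearly determines the loss, and including Hessians makes this prediction false. This is an information-theoretic obstacle to the second-order analysis proposed by Guo et al. The proof is in Appendix C.

## 4. Our Construction of Indistinguishable Ensembles

The lower bound rests on the following object. Its terms will correspond to possible attacks.

**Definition 4.1.** An *$(R,w,k,\kappa,\gamma)$-pair* consists of two $k$-indistinguishable random sets $X_0,X_1\subseteq[R]$ and a family $\mathcal T$ of at most $2^{\kappa w}$ subsets of $[R]$, called *terms*, each of size at most $w$. We require that the score
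$$\mathrm{sc}(X)=\max_{T\in\mathcal T}|T\cap X|/w$$
satisfies
$$\mathbb E\,[1-\mathrm{sc}(X_1)]+\mathbb E\,(\mathrm{sc}(X_0)-15/16)_+\le\gamma .$$
The left side is the *defect* of the pair.

**Theorem 4.2.** *There is an absolute $c_*>0$, and for every $\gamma>0$ an integer $C_\gamma$, such that a $(C_\gamma k,w,k,C_\gamma,\gamma)$-pair exists for all powers of two $w,k$ with*
$$C_\gamma\le w\le k\le\exp\big(w^{c_*/\ln\ln w}\big).$$
*Its terms have indices of at most $C_\gamma w$ bits, and a circuit of size $\mathrm{poly}(k)$ computes a term from its index.*

The closest results are the approximate degree bounds $\Omega(R^{1-\delta})$ for DNF formulas of Bun & Thaler (2017) and Sherstov (2022). They concern narrower terms and separate score 1 from scores below 1. The sharp rate in Theorem 3.3 needs three properties together: degree linear in $R$, a constant gap in score, and only $2^{O(w)}$ terms.

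We follow their strategy of alternating two operations: composition with OR raises the degree, and re-encoding shortens the resulting sparse string. Our re-encoding is lossy, in the manner of a Bloom filter (Bloom, 1970), and the gap in score absorbs its errors. Each round reduces $R/k$ by a fixed power of itself. The errors are summable over rounds, so we can continue until $R/k$ is constant. Appendix D gives the proof and the following consequence.

**Corollary 4.3.** *Let $0<\eta\le c$ and $N\ge2^{1/\eta}$. There are finitely many unit vectors $a$, and finitely many sets $P$ of at most $N$ unit vectors, such that every matrix within entrywise distance $\eta$ of $\big(\max_{b\in P}\langle a,b\rangle\big)_{a,P}$ has rank at least $N^{c/\eta^2}$.*

This matches the exponent of the $N^{O(1/\eta^2)}$-dimensional embeddings of Dhulipala et al. (2024). Jayaram et al. (2026) proved $N^{c_\delta/\eta^{2-2\delta}}$ for every fixed $\delta\in(0,1)$. We use their reduction with our construction. Their bound applies already when $N$ is polynomial in $1/\eta$, which ours does not.

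## 5. Conclusion

Groups of $k$ learners determine the adversarial ensemble loss up to $\Theta(\min\{1,\sqrt{d/k}\})$. The average adversarial loss of $k$-member sub-ensembles attains this rate and always bounds the ensemble loss from above. It therefore gives a minimax optimal definition of diversity at each order in our range.

The lower bound is a worst-case statement with large constants, and it does not describe the ensembles that any particular training algorithm produces. It remains open which training procedures permit lower orders, and what the rate is when $k>\exp(d^{c/\ln\ln d})$ or $k$ is close to $m$.

## A. Proof of Theorem 3.1

We first construct the networks used here and in Theorem 3.3.

**Lemma A.1.** *There is $c_0\in(0,1/4]$ such that, for large $d$, there are functions $\beta_s:B_p\to[0,c_0]$ indexed by $s\in\{0,1\}^{\lfloor c_0d\rfloor}$ with the following properties. They have disjoint supports, vanish near the origin, and attain $c_0$. For every $h$ with values in $\{-1,0,1\}$, the function $\sum_sh(s)\beta_s$ is 1-Lipschitz. If $h$ has a ReLU network of size $N$, possibly with auxiliary Boolean inputs, this sum has one of size $\mathrm{poly}(d,N)$.*

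*Proof.* For some $c_0$, padded Justesen (1972) codes give a map $\mathrm{enc}:\{0,1\}^{\lfloor c_0d\rfloor}\to\{\pm1\}^d$ with polynomial-size circuits for encoding and for correcting $2c_0d$ errors. Put $z=d^{1/p}v$ and
$$\beta_s(v)=\big(c_0-\|z-\mathrm{enc}(s)\|_1/d\big)_+ .$$
This function is 1-Lipschitz by Hölder's inequality, vanishes near 0, and equals $c_0$ at $d^{-1/p}\mathrm{enc}(s)\in B_p$. If $v$ lies in its closed support and $|t|\le1/2$, the signs of $z_i-t$ differ from $\mathrm{enc}(s)$ in at most $2c_0d$ places, so they decode to $s$. Hence the closed supports are disjoint, and the signed sum is 1-Lipschitz on the convex set $B_p$.

Take $2d+1$ disjoint intervals in $[-1/2,1/2]$. For each interval, round $z$ with a ramp across that interval, simulate the decoder to obtain $\hat s$, and compute
$$\max\{-\beta_{\hat s}(v),\min\{h(\hat s),\beta_{\hat s}(v)\}\}.$$
This equals the desired sum whenever no $z_i$ lies in the interval, which holds for at least $d+1$ intervals. The median of the outputs is therefore correct. It is computed by a sorting network of min and max gates. ∎

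*Placing examples.* Given a random string $\omega\in\{0,1\}^N$, read as an integer, place an example at $x_\omega=4\epsilon\omega\,e_1$. The perturbation balls are disjoint. On their union, a ReLU network recovers $\omega$ by $N$ successive comparisons, and then recovers $v$. We may therefore let $h$ depend on $\omega$. Our constructions use a single label. Adding a second copy with negated profiles and the opposite label gives balanced classes.

*Proof of Theorem 3.1.* Take a prime $Q\in[m,2m]$, and identify the learners with distinct elements $j\in\mathbb F_Q$. Assign a bump $\beta_{P'}$ to each of the $Q^k$ polynomials $P'$ of degree less than $k$. Let $\omega$ encode a uniformly random such polynomial $P$, and let $y=0$.

Learner $j$ holds the symbol $s_j=P(j)$ in $F^1$, and $s_j=P(j)+j^k$ in $F^0$. Its profile is
$$\sum_{P':\,P'(j)=s_j}\beta_{P'}-\frac{c_0(k+1/2)}m .$$
Any $k$ symbols are independent and uniform, so the ensembles are $k$-equivalent. Each profile is negative at the origin and positive at the center of some bump.

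In $F^1$, all $m$ learners contain $\beta_P$, so their average is positive at its center. In $F^0$, each bump belongs to at most $k$ learners, since a polynomial of degree $k$ has at most $k$ roots. Their average is therefore negative everywhere. ∎

## B. Appendix for Section 3.2

### B.1. Proof of Theorem 3.2

For $|S|\ge2$, the function $\bar f_S$ is the average of $\bar f_{S\setminus\{j\}}$ over $j\in S$. Convexity of $\mathcal L^{\rm adv}$ gives $D_r\ge0$, and the decomposition telescopes.

Fix an example. Let $S$ be a uniform $k$-subset, and let $W$ be the profile of $\bar f_S-\bar f$. By Hoeffding's inequality for sampling without replacement, $W(v)-W(v')$ is centered subgaussian with variance proxy $\|v-v'\|_p^2/k$. Likewise, $W(0)$ has variance proxy $1/k$. The ball has $t$-covering number at most $(3/t)^d$ for $t\le1$. Dudley's entropy bound gives
$$\mathbb E\sup_v|W(v)|\le\frac C{\sqrt k}\Big(1+\int_0^1\sqrt{d\ln(3/t)}\,dt\Big)\le C'\sqrt{d/k}.$$
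Hence $|\mathcal L_k-\mathcal L_m|\le C'\Lambda\sqrt{d/k}$ for every loss that is $\Lambda$-Lipschitz on $[-1,1]$. Both of our losses have $\Lambda\le4$. ∎

Since $k$-equivalent ensembles share $\mathcal L_k$ and the losses are bounded, this proves the upper bound on $\Gamma$. Applying the last inequality to the $1/\sigma$-Lipschitz loss $\min\{1,(1-(2y-1)t/\sigma)_+\}$ proves the margin statement in Section 3.2.

### B.2. Proof of Theorem 3.3

Let $\chi_S$ be the parity character on $S$, and define
$$\mathrm{disc}_k(X_0,X_1)=\sum_{|S|\le k}|\mathbb E\chi_S(X_0)-\mathbb E\chi_S(X_1)| .$$
The following correction is in the spirit of Alon et al. (2003).

**Lemma B.1.** *Any two random binary strings of length $n$ can be made $k$-indistinguishable by changing each law by at most $\mathrm{disc}_k/2$ in total variation.*

*Proof.* Let $\mu_0,\mu_1$ be the laws, and put
$$\xi=2^{-n}\sum_{|S|\le k}(\mathbb E_{\mu_1}\chi_S-\mathbb E_{\mu_0}\chi_S)\chi_S .$$
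It has total mass zero, so its positive and negative parts have the same mass $a\le\mathrm{disc}_k/2$. The laws $(\mu_0+\xi_+)/(1+a)$ and $(\mu_1+\xi_-)/(1+a)$ agree on all characters of degree at most $k$. ∎

**Step 1: parameters.** Fix $\gamma=10^{-6}$, $C_1=C_\gamma$ and $C_2=4C_1/\gamma^2$. Let $B$ be a sufficiently large constant. Let $K$ be the least power of two with $K\ge Bk$, and let $w$ be the largest power of two with $w\le\min\{K,c_0d/C_1\}$.

Either $w=K$ or $w\ge c_0d/(2C_1)$. In both cases, Theorem 4.2 applies to $(w,K)$ when $d$ is large and the constant $c$ in the range of $k$ is small. Take the resulting pair, with $R=C_1K$, and put
$$\alpha=\sqrt{w/R}=\Theta(\min\{1,\sqrt{d/k}\}),\qquad n=C_2R=O(k).$$

For $X\subseteq[R]$ and $T\in\mathcal T$, define unit vectors in $\mathbb R^{2R+1}$ by
$$u_X=\frac{(\mathbf 1_X,\ \mathbf 1-\mathbf 1_X,\ 0)}{\sqrt R},\qquad t_T=\frac{(\mathbf 1_T,\ \mathbf 0,\ \sqrt{w-|T|})}{\sqrt w}.$$
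Then $\langle u_X,t_T\rangle=\alpha|T\cap X|/w$.

Draw independent standard Gaussian vectors $A_1,\dots,A_n$, independently of $X$, and put $h_j(T)=\operatorname{sign}\langle A_j,t_T\rangle$. Given $A$ and $X$, draw independent signs $b_1,\dots,b_n$ with $\mathbb E b_j=\sin\langle A_j,u_X\rangle$. Write $b^i$ for the string obtained from $X_i$, and set
$$V(b)=\max_{T\in\mathcal T}\frac1n\sum_{j=1}^nb_jh_j(T).$$

**Step 2: $V$ tracks the score.** For standard Gaussians $\zeta,\zeta'$ with correlation $t\in[0,1]$, put
$$\phi(t)=\mathbb E[\sin\zeta\cdot\operatorname{sign}\zeta']=e^{-(1-t^2)/2}\,\mathbb E\sin(t|\zeta'|).$$
Then $\phi(0)=0$, and integration by parts gives $\phi'(t)=\sqrt{2/\pi}\,e^{-(1-t^2)/2}\in[0.4,1]$.

For fixed $X$ and $T$, the variables $b_jh_j(T)$ are independent signs with mean $\phi(\langle u_X,t_T\rangle)$. The subgaussian maximal inequality gives
$$\mathbb E_{A,b}\big|V(b)-\phi(\alpha\,\mathrm{sc}(X))\big|\le\sqrt{2\ln(2|\mathcal T|)/n}\le\gamma\alpha. \tag{1}$$

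**Step 3: the signs are nearly indistinguishable.** Let $|S|\le k$. The conditional expectation of $\prod_{j\in S}b_j$ is $\prod_{j\in S}\sin\langle A_j,u_X\rangle$. This is a linear combination of the functions
$$e^{\mathrm i\vartheta},\qquad\vartheta=\Big\langle\sum_{j\in S}\pm A_j,\ u_X\Big\rangle,$$
whose coefficients have absolute values summing to one.

Replace each exponential by its Taylor polynomial of degree $K$. For fixed $A$, this is a polynomial of degree at most $K$ in $\mathbf 1_X$, so its expectations under $X_0$ and $X_1$ agree. For fixed $X$, we have $\vartheta\sim N(0,|S|)$. Since $\mathbb E|\zeta|^j\le\sqrt{j!}$ and $K\ge e^3k$, the expected remainder is at most
$$\frac{\mathbb E|\vartheta|^{K+1}}{(K+1)!}\le\Big(\frac{ek}{K+1}\Big)^{(K+1)/2}\le e^{-K}.$$
Summing over $S$ gives, for large $B$,
$$\mathbb E_A\,\mathrm{disc}_k(b^0,b^1)\le2(en/k)^ke^{-K}\le2(2eC_1C_2B)^{K/B}e^{-K}\le e^{-K/2}\le\gamma\alpha. \tag{2}$$
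Here the discrepancy is computed conditionally on $A$, and the last step uses $\alpha\ge(C_1K)^{-1/2}$.

Fix $A$ such that the errors in (1), averaged over $X_0$ and over $X_1$, and the discrepancy in (2) sum to at most $3\gamma\alpha$. We may also require that no $\langle A_j,t_T\rangle$ vanishes. Apply Lemma B.1, keeping the names $b^0,b^1$. These strings are now $k$-indistinguishable.

Put $a_1=\phi(\alpha)$ and $a_0=\phi(15\alpha/16)>0$, so that $a_1-a_0\ge\alpha/40$. Then
$$\mathbb E(a_1-V(b^1))_++\mathbb E(V(b^0)-a_0)_+\le7\gamma\alpha. \tag{3}$$
Indeed, the defect contributes at most $\gamma\alpha$. The integrands lie in $[0,2]$, so the errors in (1) and the correction together contribute at most $6\gamma\alpha$.

**Step 4: the ensembles.** Since $C_1w\le c_0d$, Lemma A.1 supplies a bump $\beta_T$ for every term index. Let $\omega$ encode independent samples of $b^0$ and $b^1$. Use the label $y=0$ for cross-entropy and $y=-1$ for squared loss. Since $m\ge n$, we may put
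$$\lambda=c_0\lfloor m/n\rfloor n/m\in[c_0/2,c_0],\qquad\theta=\frac{\lambda(a_0+a_1)}2,\qquad\sigma=\frac{\lambda(a_1-a_0)}2\ge\frac{\lambda\alpha}{80}.$$
For each $j\in[n]$, give $F^i$ exactly $\lfloor m/n\rfloor$ learners with profile
$$\sum_Tb^i_jh_j(T)\beta_T-\theta .$$
All remaining learners have profile $-\theta$.

The ensembles are regular. They are $k$-equivalent because any $k$ profiles depend on at most $k$ signs. Each $h_j$ has a ReLU network of polynomial size: compute $T$, form $\langle A_j,t_T\rangle$ using a table for $\sqrt{w-|T|}$, and apply a sufficiently steep ramp. Hence the learners have size $\mathrm{poly}(m,d)$.

The maximum of the ensemble profile is $W_i=\lambda V(b^i)_+-\theta$. By (3),
$$\mathbb E(\sigma-W_1)_++\mathbb E(W_0+\sigma)_+\le560\gamma\sigma\le\sigma/200 .$$
By Markov's inequality, each of the events $W_1\ge\sigma/2$ and $W_0\le-\sigma/2$ has probability at least $0.99$. The robust margin is $-W_i$, which proves the margin claim.

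Both losses have derivative in $[1/3,3]$ on $[-1/2,1/2]$, an interval containing $W_0$, $W_1$ and $\pm\sigma$. Therefore
$$\mathcal L^{\rm adv}(\bar f^{\,1})-\mathcal L^{\rm adv}(\bar f^{\,0})=\mathbb E\ell(W_1,y)-\mathbb E\ell(W_0,y)\ge\frac{2\sigma}3-\frac{3\sigma}{200}\ge\frac\sigma2 .$$
Since $\sigma=\Omega(\alpha)$, the proof is complete. ∎

## C. Appendix for Section 3.3

**Linear profiles.** We may assume $k\ge4\sqrt d$, since otherwise the bound is trivial. Write the profiles as $a_j+\langle g_j,v\rangle$, and put $z_j=(a_j-y,g_j)/2$. Then $\|z_j\|_1\le1$. Let $s_i$ and $t_i$ be the averages over $j$ of the positive and negative parts of the $i$-th coordinate of $z_j$. The adversarial ensemble loss at the example is
$$4\Big(\sum_{i=1}^{d+1}|s_i-t_i|\Big)^2,\qquad\text{where }\sum_i(s_i+t_i)\le1 .$$

We approximate $|s-t|$ with smaller error near the origin, as in Jiao et al. (2018). Put $n=\lfloor k/4\rfloor$. The Jackson kernel gives a random angle $J\in[-\pi,\pi]$ with $\mathbb EJ^2\le C/n^2$, whose density is an even trigonometric polynomial of degree at most $n$.

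For $s=\sin^2(\vartheta/2)$, put $\tilde s=\sin^2((\vartheta+J)/2)$. Taylor's theorem gives $|\tilde s-s|\le\sqrt s\,|J|+J^2/4$. Define $\tilde t$ in the same way with an independent angle. Then $Q(s,t)=\mathbb E|\tilde s-\tilde t|$ is an even trigonometric polynomial of degree at most $n$ in each angle. It is therefore a polynomial of degree at most $n$ in each of $s,t$, and
$$\big|Q(s,t)-|s-t|\big|\le C\big((\sqrt s+\sqrt t)/n+1/n^2\big).$$

By Cauchy–Schwarz, $4(\sum_iQ(s_i,t_i))^2$ is within $C\sqrt d/k$ of the loss. It has degree at most $4n\le k$ in the averages $s_i,t_i$. Hence it is a sum of functions of $y$ and at most $k$ profiles, and $k$-equivalent ensembles give it the same expectation.

**Quadratic profiles.** The $(3,6)$-regular codes of Gallager (1963) have linear distance. Thus, for some $c_1>0$ and all large multiples $n$ of three, there is a $2n\times n$ matrix over $\mathbb F_2$ with three ones per row in which any $c_1n$ rows are independent. Choose $n=\Theta(k)$ with $c_1n\ge k$. Our assumptions give $3n\le d$ and $2n\le m$.

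The column span has at most $2^n$ words. A Hamming ball of relative radius $1/16$ has fewer than $2^n$ words, so some coset has relative distance greater than $1/16$ from the span. Let $b^1$ be uniform on the span and $b^0$ uniform on this coset, both written as signs. Any $k$ coordinates of either string are uniform.

Let $S_j$ be the support of row $j$. Give learner $j$ the multilinear profile whose values on $\{\pm1\}^d$ are
$$-\frac1{72}\Big(\sum_{i\in S_j}v_i-b_j-2v_{n+j}\Big)^2 .$$
It depends on four variables and takes values in $[-1/2,0]$, so it is 1-Lipschitz. At vertices, its maximum over $v_{n+j}$ is $0$ if $\prod_{i\in S_j}v_i=b_j$, and $-1/18$ otherwise.

A multilinear function attains its maximum at a vertex. The average profile therefore has maximum $0$ under $b^1$, and at most $-1/288$ under $b^0$. Repeating learners and padding with zero profiles loses at most a factor of two. Placing examples with label $y=-1$ as in Appendix A gives a constant gap in loss. ∎

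## D. Appendix for Section 4

Throughout, $q=2^\tau$ for a positive integer $\tau$. We may always enlarge a ground set by adding unused elements.

### D.1. Auxiliary lemmas

**Lemma D.1.** *Consider at most $2^{\kappa w}$ random variables $N_i$. Suppose each is a sum of at most $w$ indicators, and each indicator has conditional probability at most $\lambda$ given the preceding ones in its sum. Then*
$$\mathbb E\max_iN_i/w\le(\kappa+2\lambda q)/\tau .$$

*Proof.* We have $\mathbb Eq^{N_i}\le(1+\lambda q)^w\le2^{2\lambda qw}$. Sum over $i$ and apply Jensen's inequality. ∎

**Lemma D.2.** *For every positive multiple $n$ of 16, there is a $(2n,n,n/16,1/2,0)$-pair.*

*Proof.* Fewer than $2^{n/2}$ subsets of $[n]$ have size at most $n/16$. By a union bound, some $n\times(n/2)$ matrix over $\mathbb F_2$ has every $n/16$ rows independent. By the same count, some coset of its column span $\mathcal C$ has distance greater than $n/16$ from $\mathcal C$.

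Represent a word $z$ by the set $\{(i,z_i):i\in[n]\}$. Take the words of $\mathcal C$ as terms, $X_1$ uniform on $\mathcal C$, and $X_0$ uniform on the coset. ∎

The next gadget is a variant of Špalek's (2008) dual polynomial for OR.

**Lemma D.3.** *Let $L\ge1$ be an integer and $M=8qL^2$. There are $L$-indistinguishable random sets $G_0,G_1\subseteq[M]$ such that $\Pr[G_0\ne\emptyset]\le1/q$, the set $G_1$ is never empty, and $\mathbb E|G_0|=\mathbb E|G_1|\le4\sqrt L$.*

*Proof.* For $i\in[L]$, put
$$x_i=8qi^2,\qquad\pi_i=\binom{2L}{L+i}\Big/\binom{2L}L,\qquad a_i=\frac{2\pi_i}{x_i-1}\le\frac{4\pi_i}{x_i}.$$
Then $\sum_ia_i\le1/q$. Since $\binom{2L}L\ge4^L/(2\sqrt L)$, we also have $\sum_ia_ix_i\le4\sum_i\pi_i\le4\sqrt L$.

Let $\deg P\le L$ and $Q(t)=(P(t)-P(1))/(t-1)$. The polynomial $Q(8qi^2)$ has degree less than $2L$ in $i$, so
$$\sum_{i=-L}^L(-1)^i\binom{2L}{L+i}Q(8qi^2)=0 .$$
Equivalently, $P(0)-P(1)=\sum_{i=1}^L(-1)^ia_i(P(x_i)-P(1))$. Thus the positive measures
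$$\delta_0+\sum_{i\text{ odd}}a_i\delta_{x_i}+\sum_{i\text{ even}}a_i\delta_1\qquad\text{and}\qquad\delta_1+\sum_{i\text{ even}}a_i\delta_{x_i}+\sum_{i\text{ odd}}a_i\delta_1$$
have equal moments up to degree $L$. Normalize them, and use them as the laws of the sizes of uniformly random sets $G_0$ and $G_1$. The probability of containing a given $j$-set is a polynomial of degree $j$ in the size, which proves indistinguishability. The other claims follow from the bounds on $a_i$. ∎

### D.2. One round of amplification

**Lemma D.4 (expansion).** *Let $L,r$ be powers of two and $M=8qL^2$. An $(R,w,k,\kappa,\gamma)$-pair yields an*
$$\Big(rMR,\ rw,\ kL,\ \frac{\kappa+\log M}r,\ \gamma+\frac{\kappa+2}\tau\Big)\text{-pair}.$$
*Given the original set, the size of the new set is a sum of $R$ independent variables in $[0,rM]$, each with mean at most $4r\sqrt L$.*

*Proof.* Given $X$, draw independent sets $G^x$ for $x\in[R]$, with the law of $G_1$ if $x\in X$ and of $G_0$ otherwise. Put
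$$Z=\{(x,a,i):x\in[R],\ a\in G^x,\ i\in[r]\}.$$
The new terms are the sets $\{(x,a(x),i):x\in T,\ i\in[r]\}$ for $T\in\mathcal T$ and $a:T\to[M]$.

The conditional expectation of a monomial of degree at most $kL$ factors over $x$. The factor for $x$ depends on whether $x\in X$ only if the monomial has more than $L$ variables belonging to $x$. This happens for at most $k$ elements, so the new sets are $kL$-indistinguishable.

Finally,
$$0\le\mathrm{sc}(Z)-\mathrm{sc}(X)\le\max_{T\in\mathcal T}\big|\{x\in T\setminus X:G^x\ne\emptyset\}\big|/w .$$
Lemma D.1 with $\lambda=1/q$ bounds the increase in defect. ∎

**Lemma D.5 (expansion and hashing).** *Let $q$ be sufficiently large, and let $r,\rho$ be powers of two with $r\le q$ and $q^{23}\le\rho\le q^{24}$. A $(q\rho k,w,k,\kappa,\gamma)$-pair with $w\le k$ yields a $(\rho k',rw,k',\kappa',\gamma')$-pair, where*
$$k'=q^9k,\qquad\kappa'=\frac{\kappa+21\tau+3}r,\qquad\gamma'=\gamma+\frac{\kappa+2\kappa'+7}\tau .$$

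*Proof.* Write $R=q\rho k$ and $R'=\rho k'=q^8R$. Apply Lemma D.4 with $L=q^{10}$. The resulting sets $Z_0,Z_1$ are $K$-indistinguishable for $K=qk'$. Conditionally on the original set, their sizes are sums of $R$ independent variables in $[0,8q^{22}]\subseteq[0,\rho/2]$, each with mean at most $4q^6$.

Let $H$ be a uniformly random map from their ground set to $[R']$. Put $Y_i=H(Z_i)$, and replace each expanded term $T$ by $H(T)$.

*Scores.* Fix $Z$ and $T$. Reveal $H$ on $Z\setminus T$, then on $T\cap Z$, then on $T\setminus Z$. Let $N_T$ count the elements of $T$ whose image has already appeared. Then
$$\big|\,|H(T)\cap H(Z)|-|T\cap Z|\,\big|\le N_T .$$
Each such collision has conditional probability at most $\lambda=(|Z|+rw)/R'$, and $\mathbb E\lambda\le5q^6R/R'\le1/q$. Apply Lemma D.1 conditionally on $Z$ and average. This gives
$$\mathbb E|\mathrm{sc}(Y_i)-\mathrm{sc}(Z_i)|\le(\kappa'+2)/\tau\qquad(i=0,1). \tag{4}$$

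*Indistinguishability.* Fix $S\subseteq[R']$ with $|S|\le k'$, and let $N=|Z\cap H^{-1}(S)|$. Bonferroni's inequalities give
$$\Big|\mathbf 1[N=0]-\sum_{j=0}^K(-1)^j\binom Nj\Big|\le\binom N{K+1}\le2^{-K-1}3^N .$$
For fixed $H$, the sum has degree at most $K$ in $\mathbf 1_Z$, so its expectations under $Z_0$ and $Z_1$ agree. For fixed $Z$, the variable $N$ is binomial with success probability at most $1/\rho$. Using $e^t\le1+2t$ on $[0,1]$ for each independent summand of $|Z|$, we obtain
$$\mathbb E3^N\le\mathbb Ee^{2|Z|/\rho}\le\exp(16q^6R/\rho)=\exp(16k'/q^2)\le2^{k'} .$$
Consequently,
$$\mathbb E_H\big|\Pr[Y_0\cap S=\emptyset\mid H]-\Pr[Y_1\cap S=\emptyset\mid H]\big|\le2^{k'-K}.$$

The character $\chi_S(Y)=\prod_{s\in S}(2\cdot\mathbf 1[s\notin Y]-1)$ is a combination of indicators of this form, with absolute coefficients summing to $3^{|S|}$. There are at most $(e\rho)^{k'}$ sets $S$. For large $q$, therefore,
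$$\mathbb E_H\,\mathrm{disc}_{k'}(Y_0,Y_1)\le(6e\rho\,2^{-q})^{k'}\le1/\tau. \tag{5}$$

Fix $H$ for which the two errors in (4) and the discrepancy in (5) sum to at most $(2\kappa'+5)/\tau$. Apply Lemma B.1. Both integrands in the defect lie in $[0,1]$, so this correction adds at most the discrepancy to the defect. Including the cost $(\kappa+2)/\tau$ of the expansion gives $\gamma'$. ∎

### D.3. Proof of Theorem 4.2

**Schedule.** We number levels backwards, so level 1 is the final pair. For integers $A\ge46$ and $t_1$, define
$$\tau_j=\lfloor t_j/23\rfloor,\qquad t_{j+1}=t_j+\tau_j,\qquad q_j=2^{\tau_j},\qquad\rho_j=2^{t_j},$$
and let $r_j$ be the least power of two with $r_j\ge Aj^2$. When $t_1$ is large relative to $A$, every $j$ satisfies
$$\rho_{j+1}=q_j\rho_j,\quad q_j^{23}\le\rho_j\le q_j^{24},\quad t_{j+1}\ge\tfrac{25}{24}t_j,\quad\tau_{j+1}\le2\tau_j,\quad r_j\le q_j .$$
Choose first $A$ and then $t_1$, depending only on $\gamma$, so that $q_1$ is large enough for Lemma D.5 and
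$$\sum_{j\ge1}\big(92/r_j+7/\tau_j\big)\le\gamma. \tag{6}$$

Set $(w_1,k_1)=(w,k)$ and $(w_{j+1},k_{j+1})=(w_j/r_j,\ k_j/q_j^9)$. Stop at the first $J$ for which
$$L:=16r_Jk_J/w_J\le q_J^{10}.$$
The ratios $k_j/w_j$ decrease. For $j<J$, failure of the stopping condition gives $k_{j+1}/w_{j+1}>q_j/16\ge1$. It also gives $q_j^9<16k$, and hence $q_j\le k$.

Since $t_j$ grows geometrically, $J\le C\ln\ln k$ with an absolute $C$. If $c_*$ is small and $w$ is large in terms of $A$, it follows that
$$\prod_{j\le J}r_j\le(2AJ^2)^J\le\sqrt w .$$
Thus $L$ and all $w_j,k_j$ with $j\le J$ are integer powers of two. Moreover, $w_j\le k_j$ and $n:=w_J/r_J\ge16$.

**Level $J$.** Apply Lemma D.4, with parameters $(q_J,L,r_J)$, to the pair of Lemma D.2. The result has width $w_J$ and is $k_J$-indistinguishable. Its ground set has size at most $16q_J^{21}w_J\le\rho_Jk_J$, and we enlarge it to that size. It has $\kappa_J\le23\tau_J/r_J$ and defect at most $3/\tau_J$.

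**Levels $J-1,\dots,1$.** Suppose that level $j+1$ has $\kappa_{j+1}\le23\tau_{j+1}/r_{j+1}$. Then $\kappa_{j+1}\le46\tau_j/r_j\le\tau_j$. Lemma D.5 gives a $k_j$-indistinguishable pair of width $w_j$ on $\rho_jk_j$ elements, with
$$\kappa_j\le(22\tau_j+3)/r_j\le23\tau_j/r_j .$$
The defect increases by at most $92/r_j+7/\tau_j$. By (6), level 1 is a $(\rho_1k,w,k,23\tau_1/r_1,\gamma)$-pair. The numbers $\rho_1,\tau_1,r_1$ depend only on $\gamma$, as required.

**Computing terms.** An index consists of a message for the linear code and, at each expansion, an element of $[M]$ for each position of the sorted current term. Its length is at most $\kappa_1w$. All ground sets have polynomial size, because $q_j\le k$ for $j<J$ and $q_J\le\max\{q_1,k^2\}$. Hard-wiring the code and the hash maps gives a circuit of size $\mathrm{poly}(k)$. ∎

### D.4. Proof of Corollary 4.3

Take $\gamma=1/32$. Let $w$ be the largest power of two with $2^{(C_\gamma+1)w}\le N$. Let $k$ be the largest power of two with $\alpha:=\sqrt{w/(C_\gamma k)}\ge128\eta$. Then $k=\Theta(\eta^{-2}\log N)$ and, for small $\eta$, $w\le k\le Cw^3$. Theorem 4.2 gives a pair with $R=C_\gamma k$ and laws $\mu_0,\mu_1$ whose expected scores differ by at least $1/32$.

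Index queries by $\nu\in[2]^R$ and $z\in\{0,1\}^R$, and set
$$a_{\nu,z}=R^{-1/2}\sum_{i\in[R]}e_{(i,\nu_i,z_i)} .$$
For $y\in\{0,1\}^{R\times2}$, let $P_y$ contain the vectors
$$w^{-1/2}\sum_{i\in T}e_{(i,\,s_i,\,1\oplus y_{i,s_i})},\qquad T\in\mathcal T,\ s\in[2]^T,$$
padded to unit length in one extra coordinate. There are at most $N$ of them. The maximum inner product is $\alpha\,\mathrm{sc}(z\oplus y|_\nu)$, where $(y|_\nu)_i=y_{i,\nu_i}$.

Put $\psi=2^R(\mu_1-\mu_0)$, and let $\Psi$ be the matrix with entries $\psi(z\oplus y|_\nu)$. Let $E$ be its number of entries. The spectral formula for pattern matrices (Sherstov, 2011, Theorem 4.3) states that
$$\|\Psi\|=\sqrt E\,\max_S|\hat\psi(S)|\,2^{-|S|/2},$$
where $\hat\psi(S)=\mathbb E_{\mu_1}\chi_S-\mathbb E_{\mu_0}\chi_S$. Indistinguishability gives $\|\Psi\|\le2\sqrt E\,2^{-k/2}$.

Let $U$ be an approximating matrix divided by $\alpha$. Its entries are within $1/128$ of the scores. Each string occurs equally often as $z\oplus y|_\nu$, so
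$$E\Big(\frac1{32}-\frac2{128}\Big)\le\langle\Psi,U\rangle\le\|\Psi\|\,\|U\|_F\sqrt{\operatorname{rank}U}\le4E\,2^{-k/2}\sqrt{\operatorname{rank}U}.$$
Hence $\operatorname{rank}U\ge2^{k-16}\ge N^{c/\eta^2}$. ∎
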